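# How Much Long-term Memory Can a Black Box Provide?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of obtaining long-term memory by reduction. With $K$ experts and $T$ rounds, Zheng, Luo, Diakonikolas and Wang achieve regret $O(\sqrt{T(S\ln T+n\ln K)})$ against benchmarks with $S$ segments and $n$ distinct experts, using one sub-routine per expert. We study learners that instead reach the experts through $Q$ black-box calls, each of which may sample from Hedge or solve a weighted optimization problem. For $T^8\le Q\le K$, we show that the minimax regret is

$$\Theta\left(\min\left\{T,\ \sqrt{T\Big(n+S\,\frac{\ln n}{\ln Q}\Big)\ln K}\right\}\right).$$

We also find the exact rate for stochastic losses over long horizons, and one parameter-free algorithm attains both rates. Thus the $K$ sub-routines can be replaced by $\mathrm{poly}(T)K^c$ calls for any $c>0$, but in general not by $K^{o(1)}$ calls. The obstruction persists when the black box can minimize arbitrary quasi-convex functions. For $S=T^{o(1)}$ and polynomial budgets, it persists for arbitrary polynomials of bounded degree.

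## 1 Introduction

This paper asks whether long-term memory can be added to an online learner without enumerating its experts. In the expert problem, a learner picks one of $K$ experts in each of $T$ rounds. We compare it with a benchmark sequence that has at most $S$ constant segments and uses at most $n$ distinct experts.

Relearning the best expert on every segment gives switching regret

$$O\big(\sqrt{TS\ln(TK)}\big). \tag{1}$$

This bound needs only $O(\ln T)$ concurrent copies of a static-regret algorithm [8, 12], so it is available whenever static learning is. Algorithms with long-term memory [5, 15, 18] pay $\ln K$ only once per distinct expert. Zheng et al. [21] gave the first reduction with such a guarantee, obtaining

$$O\big(\sqrt{T(S\ln T+n\ln K)}\big). \tag{2}$$

They also obtain $O((S\ln T+n\ln(K\ln T))/\alpha)$ for stochastic losses with gap $\alpha$.

Their reduction runs a two-action sub-routine for every expert. However, (2) beats (1) by more than a constant only when $K$ is superpolynomial in $T$. So the reduction is expensive precisely when memory changes the rate, and it is natural to ask how far its cost can be lowered.

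**Overview of our contributions.** We count calls to a black box and allow unlimited computation otherwise.

1. We determine the optimal regret up to constants for every budget $T^8\le Q\le K$, in both the adversarial and the stochastic setting. Polynomially many calls save at most a factor $O(\sqrt{\ln T})$ over (1), even for $n=2$. For example, if $n=2$ and $S=\ln K=T^{2/3}$, then (2) is $\tilde O(T^{5/6})$, while every learner with at most $\exp(T^{1/3})$ calls has linear regret. (Section 3)

2. The same lower bounds hold, in a slightly smaller parameter range, if the black box can minimize any quasi-convex function of an expert's loss history. This covers constrained optimization and second-order updates. (Section 3.2)

3. Methods based on higher moments fail as well. For $S=T^{o(1)}$, polynomially many exact minimizations of bounded-degree polynomials cannot guarantee more than a polylogarithmic saving over (1). This needs a different construction, analyzed through sunflowers and a regularity argument for polynomials. (Section 4)

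Earlier oracle lower bounds, such as those of Hazan and Koren [11] and Wu [20], concern the difficulty of static online learning given an offline optimizer. In our model static learning costs one call per round, and the difficulty comes from memory alone.

The closest result we know is due to Assos, Brahmbhatt and Hazan [2], who study recurring comparators in $d$-dimensional online convex optimization. Assuming that hypergraph planted clique is hard, they show that polynomial-time algorithms pay about $\sqrt d$ per switch, whereas relearning costs about $d$. Our bounds are unconditional and reach the relearning cost up to logarithms. They concern black-box access rather than running time, so neither result implies the other.

## 2 Preliminaries

Throughout, $2\le n\le S\le T$ and $T^8\le Q\le K$. In round $t$, the learner chooses $I_t\in[K]$ while the environment chooses $\ell_t\in[-1,1]^K$. The regret against a fixed benchmark is

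$$\mathcal R(i_{1:T})=\mathbb E\Big[\sum_{t=1}^T\ell_t(I_t)-\ell_t(i_t)\Big].$$

Benchmarks always have at most $S$ segments and $n$ distinct experts. Our upper bounds allow adaptive environments, and our lower bounds use oblivious ones.

**Stochastic setting.** As in [21], each benchmark expert $i$ has a gap $\alpha_i>0$. This means that $\mathbb E_t[\ell_t(j)-\ell_t(i)]\ge\alpha_i$ whenever $i_t=i$ and $j\ne i$, where $\mathbb E_t$ conditions on the past.

**Calls.** In a call made in round $t$, the learner specifies *scores* $F_1,\dots,F_K:[-1,1]^{t-1}\to\mathbb R$. It receives the smallest index in

$$\arg\min_{i\in[K]}F_i\big(\ell_1(i),\dots,\ell_{t-1}(i)\big).$$

That expert becomes *open*: the learner sees all its past losses, and its later losses as they occur. The learner makes at most $Q$ adaptive calls in total and plays only open experts. Any expert can be opened by name with one call, so $Q=K$ is the usual full-information problem.

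We distinguish calls by the form of their scores:

- *affine*: $F_i(x)=b_i+\langle w_i,x\rangle$;
- *additive*: $F_i(x)=b_i+\sum_s f_{i,s}(x_s)$, with arbitrary $f_{i,s}$;
- *quasi-convex*: every sublevel set of $F_i$ is convex;
- *degree $d$*: $F_i$ is a polynomial of degree at most $d$.

Affine calls belong to all four kinds. They already implement black boxes for static, switching and confidence-rated regret (Appendix A). Some restriction on scores is needed, since an unrestricted score could contain the per-expert sub-routines of [21].

## 3 The Optimal Trade-off for the Expert Problem

We first give a reduction that works within any budget, and then show that it cannot be improved.

### 3.1 A reduction with a budget

The idea is to run Hedge on every set of rounds that has a short description. A *level-$j$ interval* is a set of rounds $(2^ja,2^jb]\subseteq(0,T]$ with integers $a<b$. Consider a union of such intervals with endpoint list

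$$a_1<b_1\le a_2<b_2\le\dots\le a_k<b_k .$$

Its *cost* is the product of $(\Delta+2)^2$ over the consecutive differences $\Delta$ of the list $b_1,a_2,b_2,\dots,b_k$. A single interval has cost 1. A *mask* is such a union, at any level $j\ge0$, with cost at most $Q^{1/4}$.

> **Algorithm 1: Long-term Memory with $Q$ Calls**
>
> Create a specialist $a=(U,\eta)$ with weight $W(a)=1$ for each mask $U$ and each $\eta\in\{2^{-2},\dots,2^{-\lceil\log_2T\rceil-1}\}$. It is awake in the rounds of $U$.
>
> For $t=1,\dots,T$:
> 1. For each awake $a=(U,\eta)$, use one call to draw $J_t(a)$, which equals $i$ with probability proportional to $\exp(-\eta\sum_{s\in U,\,s<t}\ell_s(i))$.
> 2. Draw an awake $a$ with probability $q_t(a)\propto\eta W(a)$, and play $J_t(a)$.
> 3. For each awake $a$, multiply $W(a)$ by $1+\eta r_t(a)$, where $r_t(a)=\sum_{a'}q_t(a')\ell_t(J_t(a'))-\ell_t(J_t(a))$.

Specialists indexed by sets of rounds come from [15], and the master update is that of [10]. What matters here is the choice of masks. The following theorem is proved in Appendix B.1.

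**Theorem 1.** *Algorithm 1 makes at most $Q$ affine calls and has the following guarantees.*

- *In the adversarial setting,* $\ \mathcal R(i_{1:T})=O\Big(\sqrt{T\big(n+S\frac{\ln n}{\ln Q}\big)\ln K}\Big)$.
- *In the stochastic setting,* $\ \mathcal R(i_{1:T})=O\Big(\sum_i\big(1+S_i\frac{\ln T}{\ln Q}\big)\frac{\ln K}{\alpha_i}\Big)$. *The sum is over benchmark experts, and $S_i$ is the number of segments of expert $i$.*

### 3.2 Matching lower bounds for both worlds

Let $\epsilon_0=1$ for additive calls and $\epsilon_0=1/(128\ln T)$ for quasi-convex calls.

**Theorem 2.** *Consider any learner with $Q$ additive calls, or with $Q$ quasi-convex calls.*

*(a) For some environment and benchmark,*
$$\mathcal R(i_{1:T})=\Omega\left(\min\left\{\epsilon_0T,\ \sqrt{T\Big(n+S\frac{\ln n}{\ln Q}\Big)\ln K}\right\}\right).$$

*(b) If $\alpha\le\epsilon_0/4$ and $\sqrt T\ge S\ln K/\alpha^2$, then for some stochastic instance with all gaps at least $\alpha$,*
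$$\mathcal R(i_{1:T})=\Omega\left(\Big(n+S\frac{\ln T}{\ln Q}\Big)\frac{\ln K}{\alpha}\right).$$

Solving for $Q$ shows how far the reduction of [21] can be improved.

**Corollary 3.** *Under the conditions of Theorem 2(b), guaranteeing regret $O((S\ln T+n\ln K)/\alpha)$ requires $Q\ge\min\{K,T^{S/n}\}^{\Omega(1)}$. Conversely, for any fixed $c>0$, a budget $Q\ge\min\{K,T^{S/n}\}^c$ suffices for this guarantee and for (2).*

Up to a constant in the exponent, one must therefore pay for enumerating either the experts or the possible schedules of one expert.

The proof hides the benchmark experts among decoys. An expert's *column* is its vector of $T$ losses. Expert 1 has a fixed column. We choose $k\le T$ distinct *hidden* indices uniformly from $\{2,\dots,K\}$. Their columns each have law $P_1$, may depend on one another, and are independent of everything else. The remaining columns are independent with law $P_0$.

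Call $H\subseteq[-1,1]^T$ *admissible* if it is a strict or non-strict sublevel set of an allowed score. We need only the following property.

**Condition 1.** Every admissible $H$ with $P_1(H)\ge Q^{-3}$ has $P_0(H)\ge K^{-1/2}$.

**Lemma 4.** *If Condition 1 holds and $K\ge Q^{12}$, then the learner opens a hidden expert with probability at most $1/Q$.*

The next proposition supplies suitable laws.

**Proposition 5.** *Let $\mu$ be a random vector with finitely many values in $[-\epsilon_0,\epsilon_0]^T$. Suppose that, for some $\theta>0$, $\mathbb Ee^{\langle v,\mu\rangle}\le e^{\theta\|v\|_2^2/2}$ for all $v$. For each of the two kinds of calls, there are laws $P_0,P_1$ such that:*

- *under $P_0$, the coordinates are independent with mean zero;*
- *under $P_1$, given $\mu$, they are independent with mean vector $\mu$;*
- *$P_1(H)\le4P_0(H)^{c_0/(1+\theta)}$ for every admissible $H$, where $c_0\in(0,1]$ is universal.*

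We apply it to hidden experts that are slightly good on randomly chosen blocks of rounds and slightly bad elsewhere. Informally, a call must guess many of the good blocks before such an expert stands out. A similar effect underlies oracle lower bounds for the diameter of a convex body [6]. The proofs are in Appendices B.2–B.4.

## 4 Long-term Memory under Polynomial Calls

The hidden experts above have unusually variable block sums, which a quadratic score can detect. One might therefore hope that a black box for second or higher moments provides memory. We show that it does not.

**Theorem 6.** *Fix integers $d\ge1$ and $C\ge8$. Let $T\to\infty$ with $S=T^{o(1)}$, $S\ln^2T\le\ln K\le\sqrt T$ and $Q=T^C$. For all large $T$, every learner with $Q$ calls of degree $d$ has*

$$\mathcal R(i_{1:T})=\Omega\big(\sqrt{TS\ln K}/\ln^2T\big)$$

*for some environment and some benchmark with $n=2$.*

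In this range (2) is $O(\sqrt{T\ln K})$. So the whole factor $\sqrt S$ gained by memory is lost, up to logarithms.

For the construction, split the horizon into $S$ blocks of length at most $2T/S$, and set

$$p=\frac1{\ln T},\qquad \epsilon=\frac1{\ln T}\sqrt{\frac{S\ln K}{T}} .$$

Each block is *good* independently with probability $p$. The hidden expert has mean loss $\mu_b=-\epsilon$ on a good block $b$. On the other blocks it has mean $\mu_b=\frac14+g_b/\ln T-\epsilon$, where the $g_b$ are independent standard Gaussians conditioned on $|g_b|\le(\ln T)/8$.

The decoys will have nonnegative means, and their noise can imitate $O(\ln T)$ good blocks. The key lemma says that a polynomial inequality cannot certify more good blocks than this.

**Lemma 7.** *Fix an integer $D\ge1$. Let $\delta=T^{-D}$, $A=d(D+1)+1$ and $\Gamma=[0,\frac12]\cap T^{-A}\mathbb Z$. The following holds for all large $T$. Suppose $H\subseteq\mathbb R^S$ is a sublevel set of a polynomial of degree at most $d$ and $\Pr(\mu\in H)\ge2\delta$. Then $H$ contains a point of $(\Gamma\cup\{-\epsilon\})^S$ with at most $D\log_2T$ negative coordinates.*

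The difficulty is that $H$ may be far thinner than $\epsilon$, so rounding the negative coordinates to zero can leave it. We compensate by moving the other coordinates (Appendix C).

## 5 Conclusion

Switching regret follows from static regret with logarithmic overhead, but long-term memory does not. We have found the exact trade-off between calls and regret, and shown that much stronger black boxes do not remove the obstruction. It remains open whether Theorem 6 extends to all $S$ and to superpolynomial budgets.

## A Examples of Calls

Constant scores open an expert by name. Affine scores give empirical risk minimization with arbitrary signed weights and perturbations.

If $G_1,\dots,G_K$ are independent standard Gumbel variables, then the minimizer of $F_i-G_i$ equals $i$ with probability proportional to $e^{-F_i}$. One affine call therefore samples from Hedge with any prior, learning rate, set of rounds, or confidence scores known to the learner. Through [8], $O(\ln T)$ such calls per round implement a switching-regret algorithm.

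In the same way, the product weights of Prod give an additive call. Weights that are a positive monotone function of a weighted cumulative loss give a quasi-convex call.

## B Proofs for Section 3

### B.1 Proof of Theorem 1

We use two lemmas, proved after the theorem. Write $R(U,i)=\mathbb E\sum_{t\in U}(\ell_t(I_t)-\ell_t(i))$.

**Lemma 8.** *For every mask $U$ and expert $i$, $R(U,i)=O(\sqrt{|U|\ln K})$. In the stochastic setting, if $i_t=i$ throughout $U$, then $R(U,i)=O(\ln K/\alpha_i)$.*

**Lemma 9.** *Suppose at most $m$ disjoint level-$j$ intervals carry at most $k$ distinct labels. They can be grouped into at most $k+\frac{16m}{\ln Q}\ln\big(2+\frac{kT}{2^jm}\big)$ masks, each with a single label.*

*Proof of Theorem 1.* Since $\sum_{\Delta\ge0}(\Delta+2)^{-2}<2/3$, the number of difference lists of cost at most $Q^{1/4}$ is at most $Q^{1/4}\sum_{r\ge0}(2/3)^r=3Q^{1/4}$. There are at most $\sum_j(T/2^j)^2\le4T^2/3$ choices of $(j,a_1,b_1)$, and at most $T$ learning rates. So the algorithm makes at most $4T^4Q^{1/4}\le Q$ calls.

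**Adversarial setting.** Let $j^*=\lfloor\log_2(T/S)\rfloor$. Split each benchmark segment into maximal dyadic intervals of length at most $2^{j^*}$. Those of length $2^{j^*}$ merge into one level-$j^*$ interval, and each smaller length occurs at most twice.

Level $j^*-r$ thus has at most $2S$ intervals, of total length at most $2T2^{-r}$. Label them by their benchmark experts, and put $m_Q=n+S\ln n/\ln Q$. Lemma 9 groups them into at most

$$n+32S\ln(2+n2^r)/\ln Q=O((r+1)m_Q)$$

masks. By Lemma 8 and Cauchy–Schwarz,

$$\mathcal R(i_{1:T})\le\sum_{r\ge0}O\Big(\sqrt{(r+1)\,m_Q\,T2^{-r}\ln K}\Big)=O\big(\sqrt{Tm_Q\ln K}\big).$$

**Stochastic setting.** Lemma 9 at level 0 groups the segments of expert $i$ into $O(1+S_i\ln T/\ln Q)$ masks. Apply Lemma 8 to each. ∎

*Proof of Lemma 8.* Fix $a=(U,\eta)$. Let $R=R(U,i)$ and $M=\mathbb E\sum_{t\in U}\mathbf 1\{I_t\ne i\}$. Define $R'$ and $M'$ in the same way with $J_t(a)$ in place of $I_t$. The second-order bound for Hedge, applied to the losses $\ell_t(\cdot)-\ell_t(i)$, gives

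$$R'\le\frac{\ln K}{\eta}+4\eta M'. \tag{3}$$

Step 3 preserves the total weight, which is at most $Q\le K$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\sum_{t\in U}r_t(a)\le\ln K/\eta+\eta\sum_{t\in U}r_t(a)^2$. Jensen's inequality gives $\mathbb Er_t(a)^2\le4\Pr(I_t\ne J_t(a))$. Therefore

$$R-R'\le\frac{\ln K}{\eta}+4\eta(M+M'). \tag{4}$$

Adding (3) and (4) gives $R\le2\ln K/\eta+12\eta|U|$. If $|U|\ge\ln K$, choose $\eta$ within a factor 2 of $\frac14\sqrt{\ln K/|U|}$. Otherwise use $R\le2|U|$.

In the stochastic setting, $R\ge\alpha_iM$ and $R'\ge\alpha_iM'$. If the grid contains $\eta\in(\alpha_i/16,\alpha_i/8]$, then (3) gives $R'\le2\ln K/\eta$, and (4) gives $R\le3R'+2\ln K/\eta\le8\ln K/\eta$. Otherwise $\alpha_i<4/T$, and $R\le2T\le8/\alpha_i$. ∎

*Proof of Lemma 9.* For each label, scan its intervals from left to right. Start a new mask whenever adding the next interval would make the cost exceed $Q^{1/4}$. Each restart accounts for a set of differences with $\sum2\ln(\Delta+2)>\frac14\ln Q$, and these sets are disjoint. Over all labels there are at most $2m$ differences, with sum at most $kT/2^j$. By concavity, $\sum2\ln(\Delta+2)\le4m\ln(2+kT/(2^jm))$. ∎

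### B.2 Proof of Lemma 4

Fix the learner's randomness, the hidden indices $h_1,\dots,h_k$, and all other columns. Consider the *censored run*, in which every call is answered by minimizing over non-hidden experts. Stop it if it produces a history that is impossible in the real game.

Let $H_{c,j}$ be the set of columns with which $h_j$ would beat the answer to call $c$, including tie-breaking. If that call is never made, the set is empty. These sets are admissible and do not depend on the hidden columns.

Now insert hidden columns $x_1,\dots,x_k$. The real and censored runs agree until the first call $c$ at which some $x_j\in H_{c,j}$, and that call opens a hidden expert. So a hidden expert is opened if and only if $x_j\in H_{c,j}$ for some $c,j$.

Suppose first that the $x_j$ are drawn independently from $P_0$. The real run is then independent of the hidden indices, and it opens at most $Q$ experts. Averaging over the fixed objects gives $\mathbb EP_0(H_{c,j})\le kQ/(K-1)$.

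Condition 1 implies $P_1(H)\le Q^{-3}+\sqrt K\,P_0(H)$. With the true hidden columns, the probability of opening one is therefore at most

$$kQ\Big(Q^{-3}+\frac{\sqrt K\,kQ}{K-1}\Big)\le\frac1Q,$$

where we used $k\le Q/2$ and $K\ge Q^{12}$. ∎

### B.3 Proof of Proposition 5

**Additive calls.** Use losses in $\{\pm1\}$ with the prescribed means. On this cube every admissible set is a halfspace, say $H=\{\langle w,x\rangle\ge\tau\}$. By Hoeffding's lemma, $X\sim P_1$ satisfies $\mathbb Ee^{\langle v,X\rangle}\le e^{(1+\theta)\|v\|_2^2/2}$.

We split $w$ into a head and a tail, following the idea of [16]. After sign changes, reordering and padding with zeros, assume $w_1\ge w_2\ge\dots\ge0$. For an integer $r\ge1$, set

$$W=\Big(\sum_{t>r}w_t^2\Big)^{1/2},\qquad u=\sum_{t\le r}w_t-\frac{rw_r}2+\frac{\sqrt r\,W}2 .$$

Partition the indices $t>r$ by their residue modulo $r$. The squared norms of $w$ on these classes differ by at most $w_r^2$, so each class has norm at least $W/\sqrt r-w_r$. By the Paley–Zygmund inequality, a Rademacher sum is at least half its coefficient norm with probability at least $3/32$. Requiring this in every class, together with $x_1=\dots=x_r=1$, gives

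$$P_0(\langle w,x\rangle\ge u)\ge(3/64)^r .$$

Suppose $P_0(H)<(3/64)^r$. Then $H\subseteq\{\langle w,x\rangle>u\}$. Put $v_t=\min\{w_t,w_r\}$. On the cube,

$$\langle w,x\rangle\le\sum_{t\le r}w_t-rw_r+\langle v,x\rangle,\qquad \|v\|_2\le\sqrt r\,w_r+W .$$

So $x\in H$ implies $\langle v,x\rangle>\frac{\sqrt r}2\|v\|_2$, and hence $P_1(H)\le e^{-r/(8(1+\theta))}$. This bound is trivial for $r=0$. If $0<P_0(H)<1$, taking the largest permitted $r\ge0$ gives $P_1(H)\le2P_0(H)^{1/(25(1+\theta))}$. The cases $P_0(H)\in\{0,1\}$ are immediate.

**Quasi-convex calls.** On $(-\frac12,\frac12)$, let $V(z)=1/(\frac12-|z|)$, and let $f$ be the density proportional to $e^{-V}$. Put $\Lambda=32\ln T$ and $E=\{V\le\Lambda\}$, and let $\tilde f$ be $f$ conditioned on $E$. Both densities are symmetric and log-concave. Let $\zeta\sim f^{\otimes T}$ and $\tilde\zeta\sim\tilde f^{\otimes T}$.

We claim that, for a universal $C_1$, every measurable $H$, and every $m$ with $\|m\|_\infty\le1/(4\Lambda)$,

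$$\Pr(m+\tilde\zeta\in H)^2\le e^{1+C_1\|m\|_2^2}\Pr(\zeta\in H). \tag{5}$$

To prove this, take $z\in E$ and $|s|\le1/(4\Lambda)$, and let $y=V(z+s)-V(z)$. Since $1/V$ is 1-Lipschitz, $|y|\le\frac43|s|V(z)^2\le V(z)/3$. Also $E+s\supseteq\{V\le\Lambda/2\}$, and the complement of the latter set has $f$-mass $\kappa\le2e^4T^{-16}\le1/(100T)$. Using $e^y-2+e^{-y}\le y^2e^{|y|}$,

$$\int_E\frac{f(z)^2}{f(z+s)}\,dz=\int_Ef(z)(e^y-2+e^{-y})\,dz+2\int_Ef-\int_{E+s}f\le1+C_1s^2+\kappa,$$

where $C_1=\frac{16}9\int V^4e^{V/3}f<\infty$. Dividing by $(\int_Ef)^2\ge(1-\kappa)^2$ bounds the second moment of the one-coordinate likelihood ratio by $e^{C_1s^2+1/T}$. Multiplying over coordinates and applying Cauchy–Schwarz proves (5).

Let $P_0$ be the law of $\zeta$ and $P_1$ the law of $\mu+\tilde\zeta$. Take a convex $H$ with $P_1(H)=2\beta>0$. By Prékopa's theorem that marginals of log-concave functions are log-concave [17], the set

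$$\mathcal D=\{m:\Pr(m+\tilde\zeta\in H)\ge\beta\}$$

is convex. Moreover $\Pr(\mu\in\mathcal D)\ge\beta$. Hence $m=\mathbb E[\mu\mid\mu\in\mathcal D]$ lies in $\mathcal D$.

Jensen's inequality gives $e^{\langle v,m\rangle}\le e^{\theta\|v\|_2^2/2}/\beta$ for all $v$. Taking $v=m/\theta$ yields $\|m\|_2^2\le2\theta\ln(1/\beta)$. Now (5) gives $\beta^{2+2C_1\theta}\le eP_0(H)$. The proposition follows with $c_0=\min\{1/25,\,1/(2+2C_1)\}$. ∎

### B.4 Proof of Theorem 2

In each construction the mean losses are drawn at random and determine the benchmark. Averaging then fixes one instance. We start with two standard arguments that apply even with full information.

**Finding a good expert.** Suppose $m\ge2$ candidates have independent $\pm1$ losses and all other experts have loss zero. One uniformly chosen candidate has mean $-\epsilon$, and the rest have mean zero. Let $\Pr_0$ denote the law with all means zero.

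Each round multiplies the second moment of the likelihood ratio by $1+\epsilon^2$. So while $(t-1)\epsilon^2\le\frac12\ln m$, the learner picks the good candidate with probability at most

$$\frac1m\sum_j\sqrt{m^{1/2}\Pr\nolimits_0(I_t=j)}\le m^{-1/4}\le\frac67 .$$

Use $k$ independent phases of nearly equal length, with $\epsilon=\min\{1,\sqrt{k\ln m/(2T)}\}$. The choices $(k,m)=(n,K)$ and $(S,n)$ give regret

$$\Omega\big(\min\{T,\sqrt{Tn\ln K}\}\big)\quad\text{and}\quad\Omega\big(\min\{T,\sqrt{TS\ln n}\}\big). \tag{6}$$

Under the conditions of (b), the choice $(k,m,\epsilon)=(n,K,\alpha)$ gives $\Omega(n\ln K/\alpha)$. This proves (b) for $S<128$, so for (b) assume $S\ge128$.

**Detecting a switch.** Take $\lfloor(S-1)/2\rfloor$ epochs, each with $M=\lfloor\sqrt T\rfloor$ blocks of length $L=\lfloor\ln M/(4\alpha^2)\rfloor$. These fit in the horizon. Expert 1 has loss $-\alpha$, expert 2 has $\pm1$ losses of mean zero, and the rest have loss zero. Independently in each epoch, with probability $1/2$, change the mean of expert 2 to $-2\alpha$ on one uniformly random block.

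Let $N$ be the expected number of plays of expert 2 in an unchanged epoch. Since $e^{4\alpha^2L}\le M$, the same change of measure bounds its expected plays in the changed block by $M^{-1}\sum_t\sqrt{M\Pr_0(I_t=2)}\le\sqrt{LN}$. Each epoch therefore costs at least $\frac\alpha2(N+L-\sqrt{LN})\ge3\alpha L/8$. The total regret is

$$\Omega(S\ln T/\alpha). \tag{7}$$

Set $\theta_0=c_0\ln K/(16\ln Q)$. If $\theta_0<1$, the bounds so far prove the theorem. So assume $\theta_0\ge1$, which implies $K\ge Q^{16}$.

**Hidden experts.** Split the horizon into blocks of length at most $\bar L$. Give a hidden expert mean $-\epsilon(\xi_b-p)$ on block $b$, where the $\xi_b$ are independent Bernoulli variables with mean $p\le1/2$. The Kearns–Saul inequality [4, 14] states that

$$\ln\mathbb Ee^{s(\xi_b-p)}\le\frac{(1-2p)s^2}{4\ln((1-p)/p)},$$

read as a limit at $p=1/2$. The right side is at most $s^2/(4\ln(1/p))$. So Proposition 5 applies with $\theta=\epsilon^2\bar L/(2\ln(1/p))$.

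If $\epsilon\le\epsilon_0$ and $\theta\le\theta_0$, then $P_0(H)<K^{-1/2}$ implies $P_1(H)\le4Q^{-4}<Q^{-3}$. Thus Condition 1 holds and Lemma 4 applies.

**Adversarial setting.** Use $S$ blocks with $\bar L\le2T/S$, and $n$ hidden experts. Assign each block to a uniformly random hidden expert, so that $p=1/n$. Give expert 1 loss zero. Set $\epsilon=\min\{\epsilon_0,\sqrt{\theta_0S\ln n/T}\}$, which ensures $\theta\le\theta_0$.

The benchmark that follows the assignment has expected loss at most $-\epsilon T/2$. By Lemma 4, the learner has expected loss at least $-\epsilon T/Q$. The regret is at least $\epsilon T/4$, which together with (6) proves (a).

**Stochastic setting.** Give expert 1 loss $-\alpha$, and use one hidden expert with $\epsilon=4\alpha$. Set

$$L=\Big\lfloor\frac{\theta_0\ln T}{32\alpha^2}\Big\rfloor\ge1,\qquad N=\lfloor T/L\rfloor,\qquad p=\frac S{8N},$$

and use $N$ blocks with lengths in $[L,2L]$. Since $SL\le\sqrt T$, we have $p\le T^{-1/2}$, and so $\theta\le\theta_0$.

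The hidden expert is best when $\xi_b=1$, and expert 1 is best otherwise, always with gap at least $\alpha$. By Chebyshev's inequality, $S/16\le\sum_b\xi_b\le3S/16$ with probability at least $3/4$. On this event the benchmark has at most $S$ segments.

With probability at least $1/2$, this event occurs and the hidden expert is never opened. Mean regret is nonnegative in every round, so some instance in this event has regret at least $\alpha LS/32=\Omega(\theta_0S\ln T/\alpha)$. Together with the bound $\Omega(n\ln K/\alpha)$, this proves (b). ∎

## C Proofs for Section 4

Throughout, $T$ is large, so $\epsilon\le T^{-1/5}$.

### C.1 Proof of Theorem 6

Identify a vector of block means with the corresponding column, and take $\zeta,\tilde\zeta$ from Appendix B.3. Let $P_1$ be the law of $\mu+\tilde\zeta$. Let $P_0$ be the law of $Y+\zeta$, where $Y$ is uniform on $\Gamma^S$ and $\Gamma$ comes from Lemma 7 with $D=3C+1$. Expert 1 has loss zero, and there is one hidden expert.

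Suppose $H$ is admissible and $P_1(H)\ge Q^{-3}\ge4\delta$. With probability at least $2\delta$ over $\tilde\zeta$, we have $\Pr_\mu(\mu+\tilde\zeta\in H)\ge2\delta$. For each such $\tilde\zeta$, Lemma 7 gives a point $y$ with $y+\tilde\zeta\in H$. There are at most $T^{AS}$ possible points, so one of them satisfies

$$\Pr(y+\tilde\zeta\in H)\ge2\delta T^{-AS}.$$

The positive part $y_+$ lies in $\Gamma^S$. As a column, $y-y_+$ has squared norm at most $\epsilon^2(2T/S)D\log_2T=O(\ln K/\ln T)$. By (5),

$$P_0(H)\ge T^{-AS}\Pr(y_++\zeta\in H)\ge\exp\big(-O(S\ln T+\ln K/\ln T)\big)\ge K^{-1/2}.$$

So Condition 1 holds. All non-hidden means are nonnegative, so by Lemma 4 the learner has expected loss at least $-\epsilon T/Q$. The benchmark plays the hidden expert on good blocks and expert 1 elsewhere, and has expected loss $-p\epsilon T$. The regret is at least $p\epsilon T/2$, as claimed. ∎

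### C.2 Proof of Lemma 7

We use four published results. Here $g$ is a standard Gaussian vector and $|q|_2^2=\mathbb Eq(g)^2$.

- **Spread lemma [1, 9].** There is a universal $C_2$ with the following property. Suppose a random set $B\subseteq[S]$ satisfies $\Pr(I\subseteq B)\le\kappa^{|I|}$ for all $I$. Then a set that includes each element independently with probability at least $C_2\kappa\ln(2S)$ contains a member of the support of $B$ with probability at least $1/2$.

- **Carbery–Wright [7].** If $q\ne0$ has degree at most $d$, then $\Pr(|q(g)|\le\sigma|q|_2)=O(d\sigma^{1/d})$.

- **Kane's decomposition proposition [13].** Fix $j,N,c>0$, and let $\sigma$ be sufficiently small. Suppose $q$ has degree $j$, $|q|_2\le1$, and $\Pr(\|\nabla q(g)\|_2<\sigma)>\sigma^N$. Then there are $O(1)$ pairs $a_l,b_l$, with degrees less than $j$ and summing to $j$, and with $|a_l|_2|b_l|_2=O(\sigma^{-c})$, such that the degree-$j$ Hermite component of $q-\sum_la_lb_l$ has norm $O(\sigma^{1-c})$. The constants depend only on $j,N,c$.

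- **Tverberg [19].** Any $dm+1$ points in $\mathbb R^{m-1}$ can be split into $d+1$ groups whose convex hulls intersect.

Suppose the lemma fails for infinitely many $T$, and choose a counterexample $H$ for each. All objects below are indexed by $T$, and we pass to subsequences freely. Write $a\lesssim b$ for $a\le T^{o(1)}b$.

Let $\|q\|$ be the sum of the absolute coefficients of $q$. Because $S=T^{o(1)}$ and degrees are bounded, $\|q\|$ agrees up to $T^{o(1)}$ factors with the Gaussian norm of $g\mapsto q(\frac14\mathbf 1+g/\ln T)$. Up to such factors, it also bounds $q$ and its first two derivatives on the unit cube. Conditioning the Gaussians as in Section 4 changes probabilities by only $T^{-\omega(1)}$.

**First step: a sunflower.** Let $B$ be the set of good blocks. With probability at least $\delta$, it satisfies $\Pr(\mu\in H\mid B)\ge\delta$. Let $\pi$ be the law of $B$ conditioned on this event.

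Choose $B_0$ to maximize $\pi(B_0\subseteq B)(2p)^{-|B_0|}$. The maximum is at least 1, while $\pi(B_0\subseteq B)\le p^{|B_0|}/\delta$. Hence $|B_0|\le D\log_2T$. By maximality, given $B_0\subseteq B$, the set $B\setminus B_0$ satisfies the spread lemma with $\kappa=2p$.

As in [3], color the blocks at random with $\lfloor\ln T/(2C_2\ln(2S))\rfloor$ colors. For some coloring, at least half the classes contain a possible value of $B\setminus B_0$. This gives pairwise disjoint, possibly empty, *petals*, and their number tends to infinity.

Fix the coordinates in $B_0$ at $-\epsilon$, and use the variables $u_b=x_b+\epsilon$ for the others. Then $H$ becomes $\{F<0\}$ or $\{F\le0\}$ for a polynomial $F$. If $F=0$, the conclusion is immediate, so normalize $\|F\|=1$.

For a petal $B$, let $U^B$ be zero on $B$ and equal to $\frac14+g_b/\ln T\in[\frac18,\frac38]$ on the remaining *free* coordinates. By construction, $\Pr(F(U^B)\le0)\ge\delta$.

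**Second step: a margin.** Write $q|_B$ for $q$ with the variables in $B$ set to zero. A monomial of degree at most $d$ misses one of any $d+1$ disjoint sets $B_1,\dots,B_{d+1}$. Inclusion–exclusion therefore gives

$$q=\sum_{\emptyset\ne I\subseteq[d+1]}(-1)^{|I|+1}\,q|_{\bigcup_{i\in I}B_i}. \tag{8}$$

It follows that at most $d$ petals have $\|F|_B\|<2^{-d-1}$. Discard them. For every other petal, Carbery–Wright gives $\Pr(|F(U^B)|\le T^{1-A})\lesssim T^{-D-1}$. Consequently

$$\Pr\big(F(U^B)\le-T^{1-A}\big)\ge3\delta/4. \tag{9}$$

**Third step: regularization.** This step adapts the iterative decomposition of [13] to many petals at once.

A *system* is a list $q_1,\dots,q_m$ with $\|q_i\|\lesssim1$, degree bounds $d_i\in[d]$, and accuracies $e_i>0$. The numbers $m,d_i,e_i$ do not depend on $T$. We require that, for all $u,u'$ in the unit cube,

$$|q_i(u)-q_i(u')|\lesssim T^{-e_i}\ \text{ for all }i\quad\Longrightarrow\quad|F(u)-F(u')|\lesssim T^{-A}. \tag{10}$$

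The list $(F)$ with accuracy $A$ is a system.

Let $\gamma=1/(40d)$ and $\tau=T^{-2\gamma}$. Call a petal $B$ *regular* if, with probability at least $1-\delta/4$,

$$\Big\|\nabla\Big(\sum_i\lambda_iq_i|_B\Big)(U^B)\Big\|_2\ge\tau^d\quad\text{for all }\lambda\text{ with }\|\lambda\|_\infty=1. \tag{11}$$

We claim that, along a subsequence, some system has a regular petal. Suppose the current system has none. We refine it in three stages, and then show that the refinements terminate.

*(i) Each petal gives a decomposition.* Call a homogeneous polynomial of degree $j$ *weak* if it equals $\rho+\sum_la_lb_l$, where $\|\rho\|\lesssim T^{-\gamma}$ and there are $O(1)$ products. The factors must be homogeneous, of degrees less than $j$ and summing to $j$, and of norm $T^{O(1)}$. Weakness is preserved by restrictions, and by linear combinations with boundedly many bounded coefficients.

Fix a petal $B$. By a union bound over a $1/T$-net, there is one fixed $\lambda$ with $\|\lambda\|_\infty=1$ for which the gradient in (11) is $\lesssim\tau^d$ with probability $T^{-O(1)}$.

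Let $j$ be the largest value such that some $i$ has $d_i=j$ and $|\lambda_i|\ge\tau^{j-1}$. Terms with $d_i>j$ have $|\lambda_i|<\tau^j$, so after deleting them the gradient is $\lesssim\tau^j$ on the same event. Rescale by a $T^{o(1)}$ factor and apply Kane's proposition with $c=1/(2d)$. It writes the degree-$j$ part as a sum of products with error $\lesssim\tau^{j-1/2}$. (If that part is zero, or $j=1$, this is immediate.)

Divide by the coefficient of largest magnitude among those with $d_i=j$. We obtain a vector $\lambda^B$, indexed by $\{i:d_i=j\}$, with entries in $[-1,1]$ and one entry equal to 1. It has the property that $P_{\lambda^B}|_B$ is weak, where $P_\lambda$ denotes the homogeneous degree-$j$ part of $\sum_{d_i=j}\lambda_iq_i$.

*(ii) The decompositions can be combined.* The number of petals tends to infinity. So $dm+1$ of them share the same $j$ and the same index $i_0$ with $\lambda^B_{i_0}=1$. By Tverberg's theorem, they split into $d+1$ groups whose vectors have a common convex combination $\lambda$.

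Let $B_r$ be the union of the petals in group $r$. Each $P_\lambda|_{B_r}$ is a convex combination of weak polynomials, and so is weak. By (8), $P_\lambda$ itself is weak. Also $\lambda_{i_0}=\|\lambda\|_\infty=1$.

*(iii) One accuracy can be lowered.* Let $m_j=|\{i:d_i=j\}|$. Along a subsequence, let $\nu_i=\lim\log_T(1/|\lambda_i|)\in[0,\infty]$. At most $m_j-1$ of these values are positive. So for some $\beta\in[0,\gamma-\gamma/m_j]$, none lies in $(\beta,\beta+\gamma/m_j]$.

Put $I=\{i:d_i=j,\ \nu_i\le\beta\}$. Absorbing the other terms into the error gives

$$\sum_{i\in I}\lambda_iq_i=T^{-\beta-\gamma/m_j}q'+h+\sum_la_lb_l, \tag{12}$$

where $\|q'\|,\|h\|\lesssim1$, $\deg q'\le j$ and $\deg h<j$.

Choose $i^*\in I$ to minimize $e_i+\nu_i$. Replace $q_{i^*}$ by $q'$, with degree bound $j$ and accuracy $e_{i^*}-\gamma/m_j$. Add normalized copies of the nonconstant polynomials among $h,a_l,b_l$, with degree bound $j-1$ and sufficiently large constant accuracies.

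If the new list meets its accuracies at $u,u'$, then every term of (12) other than $\lambda_{i^*}q_{i^*}$ changes by $\lesssim T^{-e_{i^*}-\nu_{i^*}}$. So $q_{i^*}$ changes by $\lesssim T^{-e_{i^*}}$, and (10) is preserved. If the new accuracy of $q'$ is nonpositive, its requirement is automatic and we delete it.

*Termination.* Suppose there were infinitely many refinements, and let $j$ be the largest degree refined infinitely often. After the last refinement at a higher degree, $m_j$ never increases. Each later refinement at degree $j$ lowers one of these finitely many positive accuracies by at least a fixed amount. This can happen only finitely often, which proves the claim.

**Fourth step: removing the petal.** Take a system $q=(q_1,\dots,q_m)$ with a regular petal $B$. By (9), some outcome $U$ of $U^B$ satisfies both (11) and $F(U)\le-T^{1-A}$. By (11), the Jacobian of $q$ at $U$ in the free coordinates has a right inverse $G$ with $\|G\|\lesssim T^{1/20}$. Define

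$$\Phi(w)=q(U+\epsilon\mathbf 1_B+Gw)-q(U).$$

For $\|w\|_2\le T^{-1/6}$, Taylor's theorem gives

$$\|\Phi(w)-w\|_2\lesssim\epsilon+T^{1/10}\|w\|_2^2\lesssim T^{-1/5}.$$

So $w\mapsto w-\Phi(w)$ maps this ball into itself. Brouwer's theorem gives a point $w$ with $\Phi(w)=0$. (If the system is empty, take $Gw=0$.)

Let $u'=U+\epsilon\mathbf 1_B+Gw$. Its free coordinates are within $o(1)$ of those of $U$. By (10), $F(u')\le-\frac12T^{1-A}$.

Now return to $x=u'-\epsilon\mathbf 1$. Its coordinates on $B$ are zero, and its free coordinates lie in $[0,\frac12]$. Rounding the free coordinates to $\Gamma$ changes $F$ by at most $dT^{-A}$, so $F$ stays negative. Restoring the coordinates in $B_0$ gives a point of $H\cap(\Gamma\cup\{-\epsilon\})^S$ with at most $D\log_2T$ negative coordinates. This contradicts the choice of $H$. ∎
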